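# ON CAYLEY'S PROBLEM FOR THE KAHYA–CHEN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global behavior of the Kahya–Chen method, a two-point iteration for zeros of a derivative, on complex cubic polynomials with two distinct critical points. The initial pairs from which the method fails form the common boundary of its two basins. This boundary is a real $C^1$ hypersurface in $\mathbb C^2$, apart from an explicit discrete set of singular points. Hence the method converges from an open dense set of full measure. Failure is characterized by a geometric bound, with optimal ratio $(1+\sqrt{33})/8$, on the distance from the iterates to the perpendicular bisector of the critical points. An example shows that almost everywhere convergence can be lost in every degree greater than three.

2020 *Mathematics Subject Classification*: 65H05, 37F80, 65K05.

*Key words and phrases*: univariate optimization, Kahya–Chen method, global convergence, basin of attraction, birational map.

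**1. Introduction.** We consider the equation

$$F'(x)=0, \tag{1.1}$$

where $F$ is a polynomial with complex coefficients. Kahya and Chen [10] proposed to solve (1.1) by the method

$$x_{n+1}=x_n-A_n^{-1}F'(x_n),\qquad A_n=\frac{2}{x_n-x_{n-1}}\Big(F'(x_n)-\frac{F(x_n)-F(x_{n-1})}{x_n-x_{n-1}}\Big), \tag{1.2}$$

where $x_{-1},x_0$ are given. Here $A_n$ is a polynomial in $x_{n-1},x_n$, so these two points are allowed to coincide. Argyros [1] gave a radius of convergence and semi-local criteria for (1.2), and tested the latter on the cubic $x^3-x$. Such results concern initial points near a solution. We ask what the method does on a cubic from an *arbitrary* initial pair.

For Newton's method this is the first case of Cayley's problem, solved by Schröder [14] and Cayley [4]. Normalize $F'(x)=x^2-1$ and put $\zeta(x)=(x-1)/(x+1)$. Newton's method becomes

$$\zeta(x_{n+1})=\zeta(x_n)^2, \tag{1.3}$$

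so it fails exactly on the imaginary axis. The secant method becomes

$$\zeta(x_{n+1})=\zeta(x_n)\zeta(x_{n-1}), \tag{1.4}$$

which can also be solved in closed form. Its basins are separated by $|\zeta(x_0)|^p|\zeta(x_{-1})|=1$, where $p=(1+\sqrt5)/2$. Method (1.2), on the other hand, becomes

$$\zeta(x_{n+1})=\zeta(x_n)\,\zeta\Big(\frac{x_n+2x_{n-1}}3\Big), \tag{1.5}$$

and no birational change of variables turns (1.5) into a monomial recurrence (Remark 2.7).

The closest earlier work concerns the secant map. Its complex dynamics was studied by Bedford and Frigge [2] and Freeman [6], and its real dynamics by Garijo, Jarque and Gardini [8, 7]. Several methods with memory are examined on quadratic equations in [3]. On cubics, (1.2) agrees with one member of the secant-like family of [9], applied to $F'$. Other rational maps that preserve a bidisc and its torus appear in [13], and the limitations of methods without memory are the subject of [12]. We know of no earlier description of the complex basins of (1.2).

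Our results for a cubic with distinct critical points are the following. First, the method fails if and only if the iterates, as long as they exist, stay within distance $2\theta^n d$ of the perpendicular bisector of the critical points. Here $d$ is the distance from $x_{-1}$ to that line, and the ratio $\theta=(1+\sqrt{33})/8$ is optimal. Second, the failure set is the common boundary of the basins, and it is a $C^1$ hypersurface outside an explicit discrete set, at which it is singular. In particular, it has Hausdorff dimension three and measure zero in $\mathbb C^2$. The proof combines a decay estimate, obtained by running the method backwards, with a version of the invariant cone technique of hyperbolic dynamics [11].

Section 2 contains the convergence analysis. Section 3 contains examples, which show that three is the largest degree in which (1.2) converges almost everywhere for every polynomial.

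**2. Convergence analysis.** Method (1.2) commutes with affine changes of variable and is unchanged when $F$ is replaced by $cF+c'$, $c\ne0$. We therefore assume in this section that $F'(x)=x^2-1$. Put $N(p,q)=(pq+1)/(p+q)$. Then

$$u_n=\frac{x_n+2x_{n-1}}3,\qquad A_n=x_n+u_n,\qquad x_{n+1}=x_n+\frac{1-x_n^2}{A_n}=N(x_n,u_n). \tag{2.1}$$

Direct calculation gives

$$\operatorname{Re}N(p,q)=\frac{(1+|q|^2)\operatorname{Re}p+(1+|p|^2)\operatorname{Re}q}{|p+q|^2}, \tag{2.2}$$

$$\zeta(N(p,q))=\zeta(p)\zeta(q),\qquad 1-N(p,q)^2=\frac{(1-p^2)(1-q^2)}{-(p+q)^2}, \tag{2.3}$$

$$N(p,q)-N(p',q')=\frac{(1-qq')(p-p')+(1-pp')(q-q')}{-(p+q)(p'+q')}. \tag{2.4}$$

When $x_{n+1}\neq x_n$, a step can be reversed by means of

$$u_n=N(x_{n+1},-x_n). \tag{2.5}$$

For a pair $P=(x_{-1},x_0)$, let $M=M(P)$ be the first index with $A_M=0$, and let $M=\infty$ if there is none. Let $B_\pm$ be the set of pairs with $M=\infty$ and $x_n\to\pm1$. The *failure set* is

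$$J=\mathbb C^2\setminus(B_+\cup B_-).$$

We write $T(x_{n-1},x_n)=(x_n,x_{n+1})$. Changing the sign of the initial pair changes the sign of all iterates, so $B_-=-B_+$.

THEOREM 2.1. *Suppose that $\operatorname{Re}x_{-1}>0$ and $\operatorname{Re}x_0>0$. Then $P\in B_+$ and*

$$|\zeta(x_n)|\le\mu^{f_{n+2}}\qquad(n\ge-1), \tag{2.6}$$

*where $\mu=\max\{|\zeta(x_{-1})|,|\zeta(x_0)|\}<1$ and $f_1=f_2=1,f_3=2,\dots$ are the Fibonacci numbers. Moreover, $B_+$ contains every pair for which $\operatorname{Re}x_0$ and $\operatorname{Re}u_0$ are nonnegative and not both zero. The sets $B_\pm$ are open.*

*Proof.* For $0<c<1$ the set $\{|\zeta|\le c\}$ is a disc in the right half-plane, and so it is convex. If (2.6) holds for $n-1$ and $n$, then $\operatorname{Re}A_n>0$ and $|\zeta(u_n)|\le\mu^{f_{n+1}}$. Now (2.3) gives (2.6) for $n+1$.

Under the second hypothesis, (2.2) gives $\operatorname{Re}x_1>0$, and then $\operatorname{Re}x_2>0$, so the first part applies. Finally, $B_+$ is the union of the preimages of the open set $\{\operatorname{Re}x_{-1}>0,\ \operatorname{Re}x_0>0\}$ under the iterates of $T$. ∎

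To state the next result, put

$$\theta=\frac{1+\sqrt{33}}8=0.8430\ldots,\qquad\text{so that}\qquad \frac2\theta=1+\frac{3\theta}{1+\theta}. \tag{2.7}$$

Define

$$s_0=1,\quad s_1=2,\quad s_{k+1}=\tfrac12s_k+\tfrac32N(s_{k-1},s_k),\qquad Z=\{\pm(-s_{k+1},s_k):k\ge0\}. \tag{2.8}$$

The sequence begins $1,2,5/2,13/4$.

THEOREM 2.2. *A pair $P$ belongs to $J$ if and only if*

$$|\operatorname{Re}x_n|\le2\theta^n|\operatorname{Re}x_{-1}| \tag{2.9}$$

*for every $n\ge0$ for which $x_n$ is defined. Moreover, no bound $|\operatorname{Re}x_n|\le C\theta_1^n|\operatorname{Re}x_{-1}|$ with constants $C$ and $0<\theta_1<\theta$ holds on all of $J$. Furthermore, $Z$ is the set of pairs with $M<\infty$ and $x_M=\pm1$, and it has no accumulation point in $\mathbb C^2$.*

*Proof.* A sequence converging to $\pm1$ violates (2.9). Conversely, let $P\in J$. By Theorem 2.1, two consecutive real parts are either both zero or of strictly opposite signs. Hence either all real parts vanish, and (2.9) is trivial, or they alternate strictly. Assume the latter and put $a_n=|\operatorname{Re}x_n|$.

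If $\operatorname{Re}p=a>0$ and $\operatorname{Re}q=a'>0$, then (2.2) and the Cauchy–Schwarz inequality $|p+q|^2\le(a+a')(|p|^2/a+|q|^2/a')$ give

$$\operatorname{Re}N(p,q)\ge\frac{aa'}{a+a'}.$$

Let $0\le n<M$. The numbers $x_{n+1}$, $-x_n$ and $x_{n-1}$ lie in the same half-plane. Taking real parts in (2.5), we obtain

$$2a_{n-1}\ge a_n+\frac{3a_na_{n+1}}{a_n+a_{n+1}}. \tag{2.10}$$

In particular $a_n\le2a_{n-1}$. This inequality also holds for $n=M<\infty$, since then $2x_M+x_{M-1}=0$.

Put $V_n=\min\{a_{n-1},a_n/\theta\}$, so that $V_n\ge a_n/2$. For $n<M$ we have $a_n\ge V_{n+1}$ and $a_{n+1}\ge\theta V_{n+1}$. The right side of (2.10) increases in both variables, so (2.7) yields $a_{n-1}\ge V_{n+1}/\theta$. Also $a_n/\theta\ge V_{n+1}/\theta$. Thus $V_{n+1}\le\theta V_n$, and

$$a_n\le2V_n\le2\theta^nV_0\le2\theta^na_{-1}.$$

Next, $s_k>1$ for $k\ge1$, because $N(p,q)\ge1$ for real $p,q\ge1$. Substitution in (2.1) gives

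$$T(-s_{k+1},s_k)=(s_k,-s_{k-1})\qquad(k\ge1).$$

By (2.5), this is the only preimage of $(s_k,-s_{k-1})$. The only pairs with $A_0=0$ and $x_0=\pm1$ are $\pm(-2,1)$, so the description of $Z$ follows.

The sequence starting at $(-s_{k+1},s_k)$ has $|x_k|=1$. Hence (2.9) gives $s_{k+1}\ge\theta^{-k}/2\to\infty$, and $Z$ has no accumulation point. The ratios $\rho_k=s_{k+1}/s_k\ge1/2$ therefore satisfy

$$\rho_k=\frac12+\frac3{2(1+\rho_{k-1})}+o(1).$$

The map on the right is a contraction of $[1/2,\infty)$ with fixed point $1/\theta$. Hence $s_{k+1}^{1/k}\to1/\theta$, and the points of $Z$ exclude every $\theta_1<\theta$. ∎

We now compare two failing sequences. Put

$$S_\varepsilon=\{z:|\operatorname{Re}z|\le\varepsilon\},\qquad K_\phi=\{z\ne0:|\arg z|\le\phi\}.$$

For $\phi<\pi/2$ the cone $K_\phi$ is closed under addition.

LEMMA 2.3. (a) *If $\varepsilon\le1/10$, $p,p'\in S_\varepsilon$ and $|p-p'|\le1$, then $1-pp'\in K_{2\varepsilon}$.*

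(b) *Let $P\in J$ and $|\operatorname{Re}x_{-1}|\le\eta\le1/100$, where $\eta>0$. Put $\varepsilon_n=2\theta^{n-1}\eta$. Then*

$$\varepsilon_0<3\eta,\qquad\sum_{n\ge0}\varepsilon_n<16\eta. \tag{2.11}$$

*Whenever they are defined, $x_{n-1},x_n,u_n,x_{n+1}$ lie in $S_{\varepsilon_n}$, and $A_n$ is either zero or makes an angle of at most $6\varepsilon_n$ with the imaginary axis.*

*Proof.* (a) Let $m=|\operatorname{Im}(p+p')|/2$. Then

$$\operatorname{Re}(1-pp')\ge\tfrac34-\varepsilon^2+m^2,\qquad|\operatorname{Im}(1-pp')|\le\varepsilon\max\{2m,1\}.$$

The second bound is at most $2\varepsilon$ times the first.

(b) The estimates (2.11) follow from the value of $\theta$, and the inclusions follow from (2.9). Write $\varepsilon=\varepsilon_n$. If $|A_n|\ge1$, then $|\operatorname{Re}A_n|\le2\varepsilon|A_n|$, which suffices. If $0<|A_n|<1$, then $d=x_{n+1}-x_n=(1-x_n^2)/A_n$ satisfies

$$|d|\ge1-\varepsilon^2,\qquad|\operatorname{Re}d|\le2\varepsilon.$$

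So $d$ makes an angle of at most $4\varepsilon$ with the imaginary axis. Since $A_n=(1-x_n^2)/d$, part (a) completes the proof. ∎

For two initial pairs $P,P'$ we write

$$\delta_n=x_n-x_n',\qquad\gamma_n=u_n-u_n'=(\delta_n+2\delta_{n-1})/3.$$

LEMMA 2.4. *Let $0<\phi<\pi/2$ and $\eta(\phi)=(\pi/2-\phi)/300$. There are no $P,P'\in J$ such that*

$$x_{-1},x_{-1}'\in S_{\eta(\phi)},\qquad\delta_0,\gamma_0\in K_\phi.$$

*Proof.* Suppose that such pairs exist. Define $\varepsilon_n$ as in Lemma 2.3 with $\eta=\eta(\phi)$, and put

$$\phi_n=\phi+14\sum_{k<n}\varepsilon_k.$$

By (2.11), $\pi/2-\phi_n>76\eta$. Consequently,

$$\phi_n+6\varepsilon_n<\pi/2,\qquad 2\varepsilon_n\le\cos\phi_n. \tag{2.12}$$

We prove by induction that $x_n,x_n'$ are defined and $\delta_n,\gamma_n\in K_{\phi_n}$. Assume this for $n$. Then

$$A_n-A_n'=\delta_n+\gamma_n\in K_{\phi_n}.$$

Suppose that one of $A_n,A_n'$ vanishes, or that they lie on opposite sides of the real axis. By Lemma 2.3(b), their difference is then zero or within angle $6\varepsilon_n$ of the imaginary axis. This contradicts (2.12). Hence $x_{n+1},x_{n+1}'$ are defined and

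$$-A_nA_n'\in K_{12\varepsilon_n}.$$

Next, $|\delta_n|,|\gamma_n|\le2\varepsilon_n/\cos\phi_n\le1$. By Lemma 2.3(a), both $1-x_nx_n'$ and $1-u_nu_n'$ lie in $K_{2\varepsilon_n}$. Identity (2.4) reads

$$\delta_{n+1}=\frac{(1-u_nu_n')\delta_n+(1-x_nx_n')\gamma_n}{-A_nA_n'}. \tag{2.13}$$

Therefore $\delta_{n+1}\in K_{\phi_{n+1}}$, and then also $\gamma_{n+1}\in K_{\phi_{n+1}}$. The induction is complete.

On the strip $|\operatorname{Re}x|<1$ consider

$$h(x)=-\log|\zeta(x)|=\operatorname{Re}\int_0^x\frac{2\,dt}{1-t^2}.$$

If $p,p'\in S_{\varepsilon_n}$ and $p-p'\in K_{\phi_n}$, then $h(p)>h(p')$. This follows by integrating along the segment from $p'$ to $p$ and using Lemma 2.3(a) and (2.12). By (2.3),

$$h(x_{n+1})-h(x_{n+1}')=[h(x_n)-h(x_n')]+[h(u_n)-h(u_n')].$$

So $h(x_n)-h(x_n')$ is positive and increasing. On the other hand, $h$ vanishes on the imaginary axis, whence $|h|\le2\varepsilon_n/(1-\varepsilon_n^2)$ on $S_{\varepsilon_n}$. This bound tends to zero, a contradiction. ∎

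The next theorem shows what becomes of the dividing line of Schröder and Cayley.

THEOREM 2.5. *There is a function $g:S_{1/400}\times\mathbb R\to\mathbb R$ such that, for $x_{-1}\in S_{1/400}$, the pair $P$ belongs to $B_+$, $J$ or $B_-$ according as*

$$\operatorname{Re}x_0-g(x_{-1},\operatorname{Im}x_0)$$

*is positive, zero or negative. Moreover,*

$$|g(y,t)|\le2|\operatorname{Re}y|,\qquad|g(y,t)-g(y',t')|\le3|y-y'|+|t-t'|. \tag{2.14}$$

*Proof.* Fix $x_{-1}\in S_{1/400}$ and $\operatorname{Im}x_0$. By Theorem 2.1, $P\in B_\pm$ when $\pm\operatorname{Re}x_0>2|\operatorname{Re}x_{-1}|$. The sets $B_\pm$ are open and disjoint, so some value of $\operatorname{Re}x_0$ gives a point of $J$.

Now let $P,P'\in J$ with $x_{-1},x_{-1}'\in S_{1/400}$. If

$$\operatorname{Re}\delta_0>|\operatorname{Im}\delta_0|+3|\delta_{-1}|,$$

then $\delta_0,\gamma_0\in K_{\pi/4}$, since $3>2\sqrt2$. This contradicts Lemma 2.4, because $\eta(\pi/4)>1/400$. Thus the value of $\operatorname{Re}x_0$ found above is unique, and (2.14) holds. Each of the two remaining half-lines is connected and misses $J$, so it lies in a single basin. ∎

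We can now describe the whole failure set.

THEOREM 2.6. *Near every point of $J\setminus Z$, the set $J$ is a real hypersurface of class $C^1$, with $B_+$ on one side and $B_-$ on the other. At no point of $Z$ is $J$ a $C^1$ hypersurface. Moreover,*

$$J=\partial B_+=\partial B_-,$$

*and $J$ has Hausdorff dimension three. In particular, method (1.2) converges to a critical point of $F$ from an open dense set of initial pairs whose complement has Lebesgue measure zero.*

*Proof.* Let $P\in J$. If $0\le n<M$, then $x_n\neq\pm1$, since otherwise the sequence would be constant from $x_n$ on. Hence

$$\frac{\partial x_{n+1}}{\partial x_{n-1}}=-\frac{2(1-x_n^2)}{3A_n^2}\ne0.$$

So $T^n$ is biholomorphic near $P$ for every finite $n\le M$. It respects the partition into $B_+$, $J$, $B_-$, and we may replace $P$ by $T^nP$.

Let $\Pi(P)$ be the set of limits of $(Q-Q')/|Q-Q'|$, where $Q\ne Q'$ belong to $J$ and tend to $P$. For $P\in J\setminus Z$ we shall prove two facts:

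(i) in suitable holomorphic coordinates near $P$, the set $J$ is a Lipschitz graph with $B_+$ and $B_-$ on its two sides;

(ii) $\Pi(P)$ is contained in a real hyperplane.

These imply the first assertion. Indeed, let $G$ be the Lipschitz function in (i). Applying (ii) at the point over $q_0$ gives a linear form $L$ with

$$G(q)-G(q')=L(q-q')+o(|q-q'|)\qquad\text{as }q,q'\to q_0.$$

A function with this property at every point of an open set is of class $C^1$.

*Case 1: $M=\infty$.* By (2.9) we may assume $|\operatorname{Re}x_{-1}|<\eta=1/400$. Then (i) follows from Theorem 2.5. Define $\varepsilon_n$ as in Lemma 2.3.

For $v=(v_{-1},v_0)$ we have $DT^n(P)v=(v_{n-1},v_n)$, where

$$v_{n+1}=\alpha_nv_n+\beta_nv_{n-1},\qquad\alpha_n=\frac{3(1-u_n^2)+(1-x_n^2)}{-3A_n^2},\qquad\beta_n=\frac{2(1-x_n^2)}{-3A_n^2}.$$

Lemma 2.3 gives $\alpha_n,\beta_n\in K_{14\varepsilon_n}$.

Let $n\ge1$. The two terms in the numerator of $\alpha_{n-1}$ make an acute angle. Together with (2.3), this gives

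$$|\alpha_{n-1}|\ge\frac{|1-u_{n-1}^2|}{|A_{n-1}|^2}=\frac{|1-x_n^2|}{|1-x_{n-1}^2|}.$$

Put $\sigma=3(\operatorname{Im}u_n)^2+(\operatorname{Im}x_n)^2$. Since $x_{n-1}=(3u_n-x_n)/2$, the Cauchy–Schwarz inequality gives $(\operatorname{Im}x_{n-1})^2\le\sigma$. Therefore

$$\frac{|\alpha_n\alpha_{n-1}|}{|\beta_n|}\ge\frac{|3(1-u_n^2)+(1-x_n^2)|}{2|1-x_{n-1}^2|}\ge\frac{4-4\varepsilon_n^2+\sigma}{2(1+\varepsilon_n^2+\sigma)}\ge\frac12. \tag{2.15}$$

Define positive numbers $e_n$ by

$$e_{-1}=e_0=1,\qquad e_{n+1}=|\alpha_n|e_n+|\beta_n|e_{n-1},$$

and put $p_n=|\beta_n|e_{n-1}/e_{n+1}$. For $n\ge1$ we have $e_n\ge|\alpha_{n-1}|e_{n-1}$, so (2.15) gives $p_n\le2/3$. The quotients $c_n=v_n/e_n$ satisfy

$$c_{n+1}=(1-p_n)\omega_nc_n+p_n\omega_n'c_{n-1},$$

where $\omega_n,\omega_n'$ have modulus one and lie within $14\varepsilon_n$ of $1$. Hence $|c_n|\le C=\max\{|v_{-1}|,|v_0|\}$, and

$$|c_{n+1}-c_n|\le\tfrac23|c_n-c_{n-1}|+14C\varepsilon_n\qquad(n\ge1).$$

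It follows that $c_n$ converges to a limit $\lambda(v)$, which is complex linear in $v$. For $v=(1,1)$, induction gives $|c_n-1|\le14\sum_k\varepsilon_k<224/400$. Thus $\lambda\ne0$.

Suppose that $v\in\Pi(P)$ and $\operatorname{Re}\lambda(v)\ne0$. Exchanging $Q$ and $Q'$ if necessary, assume $\operatorname{Re}\lambda(v)>0$. Choose $\phi$ with $|\arg\lambda(v)|<\phi<\pi/2$. Fix $n$ so large that $v_{n-1},v_n$ lie in the interior of $K_\phi$ and $|\operatorname{Re}x_{n-1}|<\eta(\phi)$. Far enough along the sequences that define $v$, the pairs $T^nQ,T^nQ'$ then contradict Lemma 2.4. Hence $\Pi(P)\subset\{\operatorname{Re}\lambda=0\}$, which is (ii).

*Case 2: $M<\infty$.* We may assume that $A_0=0$ at $P$. Since $P\notin Z$, we have $x_0\ne\pm1$. Near $P$ use the holomorphic coordinates $(b,x_0)$, where

$$b=\frac{A_0}{1-x_0^2},\qquad\text{so that}\qquad x_1=x_0+\frac1b.$$

By (2.9), $\operatorname{Re}(1/b)$ is bounded at the points of $J$ near $P$ with $b\ne0$. Hence

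$$|\operatorname{Re}b|\le C|b|^2\qquad\text{on }J\text{ near }P. \tag{2.16}$$

We claim that $\Pi(P)\subset\{\operatorname{Re}db=0\}$. Otherwise there are $c\in(0,1)$ and sequences of distinct points $Q,Q'\to P$ in $J$ with

$$\operatorname{Re}(b-b')\ge c\,(|b-b'|+|\delta_0|).$$

By (2.16), $|b-b'|=O(|b|^2+|b'|^2)$. Thus $b$ and $b'$ are eventually nonzero, $b'/b\to1$, and $-bb'/|b|^2\to1$. Consequently,

$$\delta_1=\delta_0+\frac{b-b'}{-bb'}=(1+o(1))\frac{b-b'}{|b|^2},\qquad\frac{\delta_0}{\delta_1}\to0. \tag{2.17}$$

Also $x_1\to\infty$ and $x_1'/x_1\to1$, while $x_0,x_0'$ stay bounded.

When $p,q\to\infty$ and $p/q$ has a positive limit, we have $N(p,q)\sim pq/(p+q)$. By induction, for each fixed $n\ge1$ the iterates $x_n,x_n'$ are eventually defined, and $x_n/x_1$, $x_n'/x_1$ tend to the same positive number. The two coefficients in (2.13) therefore have positive limits. Using (2.17) and induction again, we see that $\delta_n/\delta_1$ and $\gamma_n/\delta_1$ have positive limits.

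Choose $\phi$ with $\arccos c<\phi<\pi/2$. For each fixed $n\ge1$ we eventually have $\delta_n,\gamma_n\in K_\phi$. By (2.9), we can fix $n$ so that $x_{n-1},x_{n-1}'\in S_{\eta(\phi)}$ along the sequences. Then $T^nQ,T^nQ'$ contradict Lemma 2.4. This proves the claim, and hence (ii).

By the claim, any two points of $J$ sufficiently near $P$ satisfy

$$|\operatorname{Re}(b-b')|\le|\operatorname{Im}(b-b')|+|\delta_0|. \tag{2.18}$$

For small $\tau>0$, the point with coordinates $(\pm\tau,x_0)$ belongs to $B_\pm$, by Theorem 2.1 applied to $(x_0,x_1)$. Since $B_\pm$ are open, every nearby segment parallel to the $\operatorname{Re}b$ axis also joins $B_-$ to $B_+$. Such a segment meets $J$, and by (2.18) it does so exactly once. Together with (2.18), this proves (i).

It remains to treat $Z$. By the first paragraph and by symmetry, it suffices to consider $P=(-2,1)$. Write $(y,x)=(x_{-1},x_0)$. Then

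$$A_0=\tfrac23(2x+y),\qquad A_1=\frac{2(x^2+xy+1)}{2x+y}.$$

So $J$ contains the complex curves $2x+y=0$ and $x^2+xy+1=0$. Both pass through $P$, with the distinct tangent lines $2\,dx+dy=0$ and $dy=0$. These lines span $\mathbb C^2$ over $\mathbb R$, so $J$ is not a $C^1$ hypersurface at $P$.

This also shows that every point of $Z$ is a limit of points of $J\setminus Z$. Hence $J\subset\partial B_+\cap\partial B_-$. The inclusions $\partial B_\pm\subset J$ hold because $B_\pm$ are open and disjoint. Finally, $J\setminus Z$ is a nonempty $C^1$ hypersurface of $\mathbb R^4$ and $Z$ is countable, which gives the statements on dimension and measure. ∎

REMARK 2.7. (a) The map $T$ is not birationally conjugate to a monomial map. In homogeneous coordinates it is the quadratic birational map

$$[y:x:t]\mapsto[x(4x+2y):x^2+2xy+3t^2:t(4x+2y)].$$

Its points of indeterminacy are $[\mp2:\pm1:1]$ and $[1:0:0]$. It contracts the lines $x=\pm t$ to fixed points. It contracts the line $2x+y=0$ to $[0:1:0]$, all of whose forward images have the form $[y:x:0]$ with $x,y>0$. Thus no contracted curve is ever sent to a point of indeterminacy.

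By [5], this property implies $\deg T^n=2^n$, and $\lim(\deg T^n)^{1/n}$ is invariant under birational conjugacy. For a birational monomial map the limit is the spectral radius of a matrix in $GL_2(\mathbb Z)$. That number is an algebraic unit, so it cannot equal $2$.

(b) A real pair with $M=\infty$ cannot belong to $J$. Otherwise (2.9) would give $x_n\to0$, and hence $|x_{n+1}-x_n|=|1-x_n^2|/|A_n|\to\infty$, which is absurd. In contrast, (1.4) shows that the secant method has well defined real sequences that do not converge.

(c) We do not know whether $J\setminus Z$ is of class $C^2$.

**3. Numerical examples.** The first example returns to the cubic used in [1]. The other two settle the question of almost everywhere convergence in the remaining cases.

EXAMPLE 3.1. Let $F(x)=x^3-x$. Method (1.2) is

$$x_{n+1}=\frac{x_n^2+2x_nx_{n-1}+1}{4x_n+2x_{n-1}},$$

and the variable $\sqrt3\,x$ gives the normal form of Section 2. The local theorem of [1] gives the radius $6/(23\sqrt3)\approx0.1506$ about $1/\sqrt3$. Theorem 2.1 gives convergence to $1/\sqrt3$ from every pair in the right half-plane, and Theorem 2.6 gives convergence to $\pm1/\sqrt3$ from almost every pair in $\mathbb C^2$.

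The limit depends on both initial points. Take $x_{-1}=-1$. For $x_0=0.6$ we get $x_1=0.4$, so the limit is $1/\sqrt3$. For $x_0=0.4$ we get $x_1=-0.9$ and $x_2\approx-0.389$, so the limit is $-1/\sqrt3$.

EXAMPLE 3.2. A cubic with a double critical point can be normalized by $F'(x)=x^2$. The ratios $r_n=x_n/x_{n-1}$ then satisfy

$$r_{n+1}=\frac{r_n+2}{4r_n+2}.$$

This Möbius map has the repelling fixed point $-\theta$ and the attracting fixed point $\theta-1/4\in(0,1)$. Outside countably many complex lines of initial pairs, the sequence is well defined and $r_n\to\theta-1/4$, so $x_n\to0$.

For a quadratic $F$ the method ends in one step. Thus (1.2) converges from almost every pair for every polynomial of degree two or three.

EXAMPLE 3.3. We prescribe a cycle and solve for the polynomial, as was done for the secant method in [8]. Let $F(x)=ax^4+bx^3+cx^2+dx$, where

$$a=4177,\quad b=-60290,\quad c=-373014,\quad d=-22308828.$$

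Then $A_n=2D_n$, with

$$D_n=a(3x_n^2+2x_nx_{n-1}+x_{n-1}^2)+b(2x_n+x_{n-1})+c.$$

The partial derivatives of $x_{n+1}$ with respect to $x_n$ and $x_{n-1}$ are, respectively,

$$\alpha_n=\frac{(a(3x_n+x_{n-1})+b)(x_n+x_{n-1}-2x_{n+1})}{D_n},\qquad\beta_n=\frac{(x_n-x_{n+1})(2a(x_n+x_{n-1})+b)}{D_n}.$$

Starting from $(x_{-1},x_0)=(-17,0)$, we obtain the following exact values.

| $n$ | $x_n$ | $D_n$ | $F'(x_n)$ | $x_{n+1}$ | $D_n\alpha_n$ | $D_n\beta_n$ |
|---|---|---|---|---|---|---|
| $0$ | $0$ | $1859069$ | $-12D_0$ | $6$ | $3807671$ | $1213848$ |
| $1$ | $6$ | $-645378$ | $46D_1$ | $-17$ | $595840$ | $-233818$ |
| $2$ | $-17$ | $4234829$ | $-34D_2$ | $0$ | $2730805$ | $2587128$ |

The sequence has period three. The derivative of the return map has trace

$$\alpha_0\alpha_1\alpha_2+\alpha_0\beta_2+\alpha_1\beta_0+\alpha_2\beta_1\in(-0.34,-0.33)$$

and determinant $-\beta_0\beta_1\beta_2\in(-0.15,-0.14)$. The sum of their absolute values is less than one, so both eigenvalues lie in the open unit disc. Hence the cycle is attracting.

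An attracting cycle persists under small changes of the coefficients, including the addition of small terms of higher degree. Therefore, in every degree at least four, there is a nonempty open set of polynomials for which (1.2) fails to converge on a nonempty open set of initial pairs.

**References**

[1] I. K. Argyros, *On an iterative method for unconstrained optimization*, Appl. Math. (Warsaw) 42 (2015).

[2] E. Bedford and P. Frigge, *The secant method for root finding, viewed as a dynamical system*, Dolomites Res. Notes Approx. 11 (2018), 122–129.

[3] B. Campos, A. Cordero, J. R. Torregrosa, and P. Vindel, *A multidimensional dynamical approach to iterative methods with memory*, Appl. Math. Comput. 271 (2015), 701–715.

[4] A. Cayley, *The Newton–Fourier imaginary problem*, Amer. J. Math. 2 (1879), 97.

[5] J. Diller and C. Favre, *Dynamics of bimeromorphic maps of surfaces*, Amer. J. Math. 123 (2001), 1135–1169.

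[6] N. Freeman, *Böttcher-type potential for the secant map*, arXiv:2508.05847.

[7] L. Gardini, A. Garijo, and X. Jarque, *Topological properties of the immediate basins of attraction for the secant method*, arXiv:2006.01528.

[8] A. Garijo and X. Jarque, *Global dynamics of the real secant method*, Nonlinearity 32 (2019), 4557–4578.

[9] M. A. Hernández, M. J. Rubio, and J. A. Ezquerro, *Secant-like methods for solving nonlinear integral equations of the Hammerstein type*, J. Comput. Appl. Math. 115 (2000), 245–254.

[10] E. Kahya and J. Chen, *A modified secant method for unconstrained optimization*, Appl. Math. Comput. 186 (2007), 1000–1004.

[11] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge Univ. Press, Cambridge, 1995.

[12] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. 125 (1987), 467–493.

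[13] E. R. Pujals and M. Shub, *Dynamics of two-dimensional Blaschke products*, Ergodic Theory Dynam. Systems 28 (2008), 575–585.

[14] E. Schröder, *Ueber iterirte Functionen*, Math. Ann. 3 (1871), 296–322.
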